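\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Excess Entropy from the Hurst Exponent:\\
The case of superposed fractal renewal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Long memory can be diagnosed by the Hurst exponent $H$ or by the excess
entropy, the mutual information between past and future. For a single renewal
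process with a heavy-tailed interevent distribution the two diagnoses disagree.
We show that an exact law connects them when one observes the pooled event
counts of many independent such processes. We work in discrete time, with
interevent probabilities asymptotically proportional to $n^{-1-\alpha}$. For
$0<\alpha<1$ the sources form a stationary Poisson population, and the
information between the past and the next $\ell$ counts is asymptotic to
$\frac12(H-\frac12)^2\log\ell$ nats, with $H=(1+\alpha)/2$. Every nonconstant
instantaneous function of the counts has this same divergence, even when its own
autocorrelation is summable. For $\alpha>1$ and $N$ sources the information is
$[\frac12(H-\frac12)^2+o(1)]\log\min(\ell,N^{1/(\alpha-1)})$ as
$N,\ell\to\infty$, and the coefficient vanishes exactly when $\alpha\ge2$. At
$\alpha=1$ the growth is still logarithmic, but its rate depends on the density
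of sources and the law fails at low density. The upper bounds hold against
arbitrary nonlinear processing of the exact integer counts. They rest on an
exchange of trajectories between sources that leaves every count unchanged.
\end{abstract}

\maketitle

\section{Introduction}

A time series is said to have long memory when its remote past stays relevant
to its future. Two traditions make this precise. One measures how fast the
variance of partial sums grows and reports a Hurst exponent $H$ \cite{Samo}.
The other measures the mutual information $\EE(\ell)$ between the past and the
next $\ell$ observations and asks how it diverges \cite{CF,BNT}. The first
number is easier to estimate. The second accounts for dependence of every order
and does not change when the measurement values are relabeled. One would like
to know for which mechanisms either determines the other.

For Gaussian processes the covariance determines everything. The partial
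autocorrelations of the standard long-memory models \cite{Hosking,Inoue} give
\begin{equation}
\EE(\ell)\sim\tfrac12\left(H-\tfrac12\right)^2\log\ell ,
\label{eq:law}
\end{equation}
and Refs.~\cite{Li,FR} discuss the resulting link between long memory and
infinite information. Discrete ergodic processes with divergent excess entropy
have been built for that purpose \cite{TC,Debowski}, and a logarithmic
divergence has been computed for a nonequilibrium critical model \cite{TN}.
Marzen and Crutchfield \cite{MC} compared the two traditions on fractal renewal
processes, whose interevent times have a power-law tail of exponent $\alpha$.
They found a mismatch. Second-order statistics change character at $\alpha=2$,
whereas the excess entropy is finite except at $\alpha=1$, where it grows as
$\log\log\ell$. For $\alpha\le1$ a single such process has no stationary
probability law, so their calculation conditions on seeing an event. They left
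open how the form of a divergence is tied to the mechanism behind it.

In many applications one does not observe a single renewal process. Models of
$1/f$ noise and of network traffic add up many independent heavy-tailed sources
\cite{LT,TWS,GK}. So does a detector that counts diffusing particles at one
site \cite{CG}. Pooling also removes the difficulty at $\alpha\le1$, because a
Poisson population of sources is then stationary and mixing.

Here we determine the leading growth of the excess entropy of such populations
for every $\alpha\neq1$, assuming discrete time, independent sources, and
interevent probabilities asymptotic to a pure power. For $\alpha<1$ the counts
obey Eq.~(\ref{eq:law}), and every nonconstant instantaneous readout of the
counts has the same divergence. For $\alpha>1$ and a large number $N$ of
sources, the same coefficient governs the growth up to the time
$N^{1/(\alpha-1)}$, after which the leading term stops growing. Thus $\alpha=2$
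is a transition point for information as well as for variance. The point
$\alpha=1$ remains exceptional, since there the rate of divergence depends on
the density of sources. To our knowledge these are the first discrete-valued
ergodic processes for which Eq.~(\ref{eq:law}) has been proved.

Gaussian scaling limits for pooled sources are well known \cite{TWS,GK}, but
they cannot bound information from above. The exact counts contain fine
structure that the scaling limit discards, and an observer might use it to tell
sources apart. We will see that sorting events by source, within the past and
within the future, strictly increases the coefficient of the logarithm. The
main task is to prove that, to leading order, none of this additional
information can be recovered from the counts. The proof uses a bound for
unmatched samples due to Bai and Hsing \cite{BH,JWX} and Stein's method of
antisymmetric functions \cite{Stein}.

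Section~\ref{sec:background} defines the measures of memory and the model.
Section~\ref{sec:results} states the results and reduces them to three
estimates. Section~\ref{sec:conclusion} compares populations with single
sources and lists what remains open. The appendices contain the proofs.

\section{Background}
\label{sec:background}

Logarithms are natural. We write $\Ent$ for Shannon entropy, $\ent$ for
differential entropy, $\Ex$ for expectation, and $X_{a:b}=X_a\ldots X_{b-1}$.
For a stationary process put
\[
\EE(\ell)=I[X_{-\infty:0};X_{0:\ell}],\qquad
I_\ell=I[X_{-\ell:0};X_{0:\ell}] .
\]
The \emph{excess entropy} is $\EE(\infty)=\sup_\ell\EE(\ell)$. With
$\iota_n=I[X_0;X_n|X_{1:n}]$, the chain rule gives
\begin{equation}
\EE(\ell)=\sum_{n\ge1}\min(n,\ell)\,\iota_n,\qquad
I_\ell=\sum_{1\le n<2\ell}\min(n,2\ell-n)\,\iota_n .
\label{eq:chain}
\end{equation}
The \emph{Hurst exponent} is defined by $\Var(X_1+\dots+X_n)=n^{2H+o(1)}$.
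Fractionally integrated Gaussian noise with $d=H-\frac12$ has partial
autocorrelations $d/(n-d)$ \cite{Hosking}. Hence $\iota_n\sim d^2/2n^2$, which
gives Eq.~(\ref{eq:law}).

Fix an interevent distribution $F$ on $\{1,2,\dots\}$. Our standing assumption
is
\begin{equation}
F(n)\sim c\,\alpha\,n^{-1-\alpha},\qquad c>0,\quad \alpha>0 .
\label{eq:F}
\end{equation}
Let $w(n)=\sum_{m>n}F(m)\sim cn^{-\alpha}$. A \emph{path} $R\subset\mathbb Z$
is the set of event times of one source. A \emph{gap} of $R$ is a pair $(s,t)$
of consecutive events. The \emph{entrance time} $T\ge0$ is the first event at
or after time $0$. The \emph{age} $S\ge0$ is defined so that the preceding
event is at $-1-S$. These variables play the roles of the reverse-time and
forward-time causal states in Ref.~\cite{MC}.

The stationary renewal measure $\mu$ on paths is specified by
\[
\mu(S=s,\,T=t)=F(s+t+1),
\]
with all other gap lengths independent and distributed as $F$. It is invariant
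under shifts and under the reflection $t\mapsto-1-t$, which exchanges $S$ and
$T$. It satisfies $\mu(T=t)=w(t)$, $\mu(t\in R)=1$, and
\begin{equation}
\mu(t_1,\dots,t_j\in R)=\prod_{i<j}u(t_{i+1}-t_i),\qquad t_1<\dots<t_j ,
\label{eq:u}
\end{equation}
where $u(n)$ is the probability of an event $n$ steps after a given event. The
total mass of $\mu$ is the mean gap length $\bar n$, which is finite exactly
when $\alpha>1$.

A \emph{fractal renewal population} of density $\lambda$ is defined as follows.
\begin{itemize}
\item If $\alpha>1$, it consists of $N$ independent paths with law
$\mu/\bar n$, and $\lambda=N/\bar n$.
\item If $\alpha\le1$, it is a Poisson process of paths with intensity
$\lambda\mu$. The same construction underlies the stable processes of
Ref.~\cite{RS}.
\end{itemize}
The observed process is the count $X_t$ of paths that contain $t$. It is
stationary, with mean $\lambda$.

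For $\alpha\le1$ we have $\Cov(X_0,X_n)=\lambda u(n)$. Under Eq.~(\ref{eq:F}),
$u(n)$ is asymptotic to a positive multiple of $n^{\alpha-1}$ if $\alpha<1$
\cite{Doney}, and of $1/\log n$ if $\alpha=1$ \cite{Erickson}. The expected
number of paths that meet two distant finite windows therefore tends to zero,
so $X$ is mixing. These facts and Ref.~\cite{Daley} give the Hurst exponent of
$X$. We record it together with $\kappa=\frac12(H-\frac12)^2$:
\begin{equation}
(H,\kappa)=
\begin{cases}
\big((1+\alpha)/2,\ \alpha^2/8\big) & 0<\alpha\le1,\\
\big((3-\alpha)/2,\ (2-\alpha)^2/8\big) & 1<\alpha<2,\\
(1/2,\ 0) & \alpha\ge2 .
\end{cases}
\label{eq:kappa}
\end{equation}

\section{Intrinsic Memory in Fractal Renewal Populations}
\label{sec:results}

We begin with the case of infinite mean.

\begin{theorem}
\label{thm:one}
Assume Eq.~(\ref{eq:F}) with $0<\alpha<1$, and fix $\lambda>0$. For every
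nonconstant function $g$ on $\{0,1,2,\dots\}$, the stationary mixing process
$g(X_t)$ satisfies
\[
\lim_{\ell\to\infty}\frac{\EE(\ell)}{\log\ell}=\frac{\alpha^2}{8} .
\]
In particular, $X$ obeys Eq.~(\ref{eq:law}).
\end{theorem}

For example, place independent Poisson$(\lambda)$ numbers of particles on the
sites of $\mathbb Z$, and let them perform independent simple random walks with
holding probability $\frac12$. The return time has generating function
$1-\sqrt{1-z}$, so $\alpha=\frac12$. The number of particles at the origin then
has $\EE(\ell)\sim\frac1{32}\log\ell$ at every density. So does the binary
signal that reports only whether the origin is occupied.

A readout can change the Hurst exponent, but it cannot change this coefficient.
Take $\lambda=1$ and $g(x)=\one\{x=1\}$. Equation~(\ref{eq:bivariate}) below
shows that the autocovariance of $g(X_t)$ is nonnegative and $O(u(n)^2)$, hence
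summable for $\alpha<\frac12$. This binary process has Hurst exponent
$\frac12$, and yet its excess entropy reveals the value of $\alpha$.

When the mean is finite, the size of the population sets a cutoff.

\begin{theorem}
\label{thm:two}
Assume Eq.~(\ref{eq:F}) with $\alpha>1$. As $N\to\infty$ and $\ell\to\infty$ in
any manner, with $\ell=\infty$ allowed, the counts satisfy
\[
\EE(\ell)=\big(\kappa+o(1)\big)\log\min\big(\ell,N^{1/(\alpha-1)}\big).
\]
In particular,
$\EE(\infty)\sim\frac{(2-\alpha)^2}{8(\alpha-1)}\log N$ for $1<\alpha<2$, and
$\EE(\infty)=o(\log N)$ for $\alpha\ge2$.
\end{theorem}

At $\alpha=1$, Eq.~(\ref{eq:law}) would predict the coefficient $\frac18$ at
every density. This is false.

\begin{theorem}
\label{thm:three}
Assume Eq.~(\ref{eq:F}) with $\alpha=1$. Let $\underline\kappa(\lambda)$ and
$\overline\kappa(\lambda)$ be the lower and upper limits of
$\EE(\ell)/\log\ell$ for the counts. Then
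$0<\underline\kappa(\lambda)\le\overline\kappa(\lambda)<\infty$ for all
$\lambda>0$. Moreover $\overline\kappa(\lambda)=O(\lambda\log(1/\lambda))$ as
$\lambda\to0$, while
$\liminf_{\lambda\to\infty}\underline\kappa(\lambda)\ge\frac18$.
\end{theorem}

One quantity explains the three regimes. The number of sources whose entrance
time is of order $\tau$ is of order
\[
\Lambda(\tau)=c\lambda\tau^{1-\alpha}.
\]
Each unit of $\log\tau$ on which $\Lambda$ is large contributes $\kappa$ nats.
For $\alpha<1$ all long scales qualify. For $\alpha>1$ the scales below
$N^{1/(\alpha-1)}$ do. For $\alpha=1$ the number $\Lambda$ is the same at every
scale, so the discreteness of the sources never averages out.

To describe the proof, put $L=\log\ell$ if $\alpha\le1$ and
$L=\log\min(\ell,N^{1/(\alpha-1)})$ if $\alpha>1$. Limits are taken as in the
theorems, with $\ell$ finite. Let $\bS$ and $\bT$ be the histograms of the ages
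and of the entrance times that are less than $\ell$. They do not record which
age goes with which entrance time. The paths' traces on $[0,\ell)$ are
generated from $\bT$ by independent gaps, and their traces on $[-\ell,0)$ are
generated from $\bS$ in the same way. So we have a Markov chain
\begin{equation}
\text{traces on }[-\ell,0)\ \longleftrightarrow\ \bS\ \longleftrightarrow\
\bT\ \longleftrightarrow\ \text{traces on }[0,\ell),
\label{eq:markov}
\end{equation}
where each end is an unlabeled collection of nonempty sets. Thus $I[\bS;\bT]$
is the information available to an observer who can sort events by source on
each side of the present but cannot match the two sides. Define
\begin{equation}
k(\xi)=\frac{|\Gamma(\frac{1+\alpha}2+i\xi)|^2}{\Gamma(\alpha)},\qquad
\kappa_*=-\frac1{2\pi}\int_0^\infty\log\big(1-k(\xi)^2\big)\,d\xi .
\label{eq:k}
\end{equation}

\begin{proposition}
\label{prop:main}
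Assume Eq.~(\ref{eq:F}) with $\alpha\ne1$. Then
\begin{align}
I[\bS;\bT]&\le(\kappa_*+o(1))\,L, \label{eq:hidden}\\
I[\bS;\bT]-I_\ell&\ge(\kappa_*-\kappa-o(1))\,L, \label{eq:loss}\\
I_\ell&\ge(\kappa-o(1))\,L. \label{eq:lower}
\end{align}
Consequently $I_\ell/L\to\kappa$ and $I[\bS;\bT]/L\to\kappa_*$, and
$\kappa_*>\kappa$.
\end{proposition}

The central estimate is Eq.~(\ref{eq:loss}). Suppose one source has a long gap
$(s,t)$ and another first appears at a time $r>s$. Exchange their
continuations. The first now has the gap $(s,r)$, the second first appears at
$t$, and no count has changed. Such exchanges force certain linear statistics
of the paths to stay asymptotically Gaussian, with undiminished variance, even
after all the future counts are revealed. These statistics are correlated
across the present, and they account for the whole difference
$\kappa_*-\kappa$.

Appendix~\ref{app:kernels} evaluates the constants.
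Appendix~\ref{app:hidden} proves Eq.~(\ref{eq:hidden}).
Appendices~\ref{app:clt} and \ref{app:scales} prove Eqs.~(\ref{eq:loss}) and
(\ref{eq:lower}). Appendix~\ref{app:readout} extends Eq.~(\ref{eq:lower}) to
readouts, and App.~\ref{app:finish} completes the three theorems.

\section{Conclusion}
\label{sec:conclusion}

For one fractal renewal source, variance and information locate long memory at
different values of $\alpha$ \cite{MC}. For a large population of independent
sources and $\alpha\ne1$, they agree quantitatively: the information per unit
of log time is $\frac12(H-\frac12)^2$. Both critical values appear in the
coefficient $(2-\alpha)^2/[8(\alpha-1)]$ of Theorem~\ref{thm:two}. The
numerator vanishes at $\alpha=2$ because each scale ceases to contribute. The
denominator vanishes at $\alpha=1$ because the number of contributing scales
diverges.

The results also bear on inferring mechanism from a divergence. Learning $K$
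fixed parameters of a regular model gives $\frac K2\log\ell$ \cite{BNT}.
Theorem~\ref{thm:one} produces every coefficient in $(0,\frac18)$ with binary
mixing processes, which have no such parameter to learn. Within this family the
coefficient identifies $\alpha$ whatever the density and the readout, which the
Hurst exponent of the recorded signal does not do.

We have determined leading terms only. We do not know whether the corrections
are bounded, or whether $\EE(\ell)/\log\ell$ converges at $\alpha=1$.
Independence of the sources is used throughout. It would be interesting to learn
whether the coefficient $\frac1{32}$ survives interactions, for instance in the
symmetric exclusion process.

\appendix

\section{Scale-invariant Kernels}
\label{app:kernels}

Let $f(x)=\alpha x^{-1-\alpha}$. For $\varphi\in L^2(\mathbb R)$ put
$b_\varphi(x)=x^{(\alpha-1)/2}\varphi(\log x)$. The map
$\varphi\mapsto b_\varphi$ is unitary onto $L^2((0,\infty),x^{-\alpha}dx)$. An
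even function $m(\xi)$ acts on $\varphi$ as a Fourier multiplier, so that
$\langle\varphi,m\varphi'\rangle=\frac1{2\pi}\int
m\,\widehat\varphi\,\overline{\widehat{\varphi'}}\,d\xi$.

In logarithmic coordinates the kernel $f(x+y)$ becomes convolution with
$\alpha(2\cosh\frac v2)^{-1-\alpha}$. By the beta integral its Fourier
transform is $k$. Hence
\begin{equation}
\iint f(x+y)\,b_\varphi(x)\,b_{\varphi'}(y)\,dx\,dy
=\langle\varphi,k\varphi'\rangle .
\label{eq:kform}
\end{equation}
The function $k$ decays exponentially and $0<k\le k(0)\le1$. Strict
log-convexity of $\Gamma$ gives $k(0)<1$ for $\alpha\ne1$.

Write $\nabla b(x,y)=b(y)-b(x)$. For $0<\eta<1$ let $\one_\eta$ be the
indicator of $\eta\le\log(y/x)\le1/\eta$. Put $p=\frac{\alpha-1}2+i\xi$.
Plancherel's theorem at each fixed ratio $t=x/y$ gives
\begin{equation}
\iint\one_\eta\, f(y-x)\,\nabla b_\varphi\nabla b_{\varphi'}\,dx\,dy
=\langle\varphi,\omega_\eta\varphi'\rangle,\qquad
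\omega_\eta(\xi)=\alpha\int_{e^{-1/\eta}}^{e^{-\eta}}
\frac{|1-t^p|^2}{(1-t)^{1+\alpha}}\,dt .
\label{eq:omega}
\end{equation}
The function $\omega_\eta$ is even, bounded and continuous, and it is positive
if $\alpha\neq1$. Let $\omega$ be its increasing limit as $\eta\to0$, and let
$\varrho=1/(1+\omega)$. For $\alpha\ge2$ the integral diverges at $t=1$, so
$\varrho=0$.

\begin{lemma}
\label{lem:mellin}
For $0<\alpha<2$ we have $k\varrho=\sin(\pi\alpha/2)/\cosh\pi\xi$. For all
$\alpha>0$,
\[
-\frac1{2\pi}\int_0^\infty\log(1-k^2\varrho^2)\,d\xi=\kappa<\kappa_* .
\]
\end{lemma}

\begin{proof}
Let $q=1+p$. The integral $\int_0^1|1-t^p|^2(1-t)^{s-1}dt$ is analytic in
$\operatorname{Re}s>-2$. For $s>0$ it equals
\[
\frac1s+\Gamma(s)\left[\frac{\Gamma(\alpha)}{\Gamma(\alpha+s)}
-\frac{\Gamma(q)}{\Gamma(q+s)}-\frac{\Gamma(\bar q)}{\Gamma(\bar q+s)}\right].
\]
Continue to $s=-\alpha$, with $\alpha<2$ and $\alpha\ne1$. Since
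$q-\alpha=1-\bar q$, the reflection formula gives
\[
1+\omega=2\Gamma(1-\alpha)\operatorname{Re}\frac{\Gamma(q)}{\Gamma(1-\bar q)}
=\frac2\pi\,\Gamma(1-\alpha)\,|\Gamma(q)|^2\cos\frac{\pi\alpha}2\,\cosh\pi\xi
=\frac{k\cosh\pi\xi}{\sin(\pi\alpha/2)} .
\]
The case $\alpha=1$ follows by continuity.

Next let $J(\theta)=-\int_0^\infty\log(1-\sin^2\theta/\cosh^2\pi\xi)\,d\xi$.
Differentiating and substituting $v=\tanh\pi\xi$ gives
\[
J'(\theta)=\frac{\sin2\theta}\pi\int_0^1
\frac{dv}{\cos^2\theta+v^2\sin^2\theta}=\frac{2\theta}\pi .
\]
So $J(\theta)=\theta^2/\pi$ on $[0,\pi/2]$. Take $\theta=\pi(H-\frac12)$, for
which $\sin\theta=\sin(\pi\alpha/2)$ when $\alpha<2$. The case $\alpha\ge2$ is
immediate. Finally, $\varrho<1$ for $\xi\neq0$, which gives $\kappa<\kappa_*$.
\end{proof}

\section{Information between Unmatched Ages and Entrance Times}
\label{app:hidden}

Consider $n$ independent pairs with a common law $P(s,t)$, where $s$ ranges
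over a countable set and $t$ over a finite one. Let
$1=\rho_0\ge\rho_1\ge\cdots$ be the singular values of
$P(s,t)/\sqrt{P(s)P(t)}$. Form the likelihood ratio of the joint law of the two
marginal histograms to the product of their laws. Its second moment under the
product law is the coefficient of $z^n$ in $\prod_{j\ge0}(1-z\rho_j^2)^{-1}$;
see Ref.~\cite{BH} and Ref.~\cite[Thm.~1]{JWX}. That coefficient is at most
$\prod_{j\ge1}(1-\rho_j^2)^{-1}$. By Jensen's inequality, for every $n$,
\begin{equation}
I[\text{histogram of }s;\ \text{histogram of }t]
\le-\sum_{j\ge1}\log(1-\rho_j^2).
\label{eq:broken}
\end{equation}
The right side is finite if the bipartite support graph of $P$ is connected. If
$|P(s,t)/(P(s)P(t))-1|\le\theta\le\frac12$, then
$\sum_{j\ge1}\rho_j^2\le\theta^2$ and the right side is at most $2\theta^2$.

We also need the entropy of the margins of a Poisson table. The proof uses the
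standard device of adding uniform noise to an integer variable \cite{CT}.

\begin{lemma}
\label{lem:table}
Let $n\in\mathbb Z^q$ have independent Poisson coordinates with means at least
$m\ge1$. Let $A$ be totally unimodular with full row rank. Then, for an
absolute constant $C$,
\[
\Ent[An]\ge\tfrac12\log\det\big(2\pi e\Cov(An)\big)-Cq^2/m .
\]
\end{lemma}

\begin{proof}
Order the columns so that $A=(A_1,A_2)$ with $\det A_1=\pm1$. Put $y=An$ and
$D=\Cov(n)$. The linear map $n=(n_1,n_2)\mapsto(y,n_2)$ has determinant $\pm1$,
and $\Ent[y]=\Ent[n]-\Ent[n_2|y]$. A Poisson variable of mean $x\ge1$ has
entropy $\frac12\log(2\pi ex)+O(1/x)$. So
$\Ent[n]\ge\frac12\log\det(2\pi eD)-O(q/m)$.

Let $Q$ be the residual covariance in the linear regression of $n_2$ on $y$.
Then $\det Q=\det D/\det\Cov(y)$. Also $Q^{-1}=B^{\mathsf T}D^{-1}B$, where $B$
stacks $-A_1^{-1}A_2$ on top of the identity. By Cramer's rule the entries of
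$B$ lie in $\{0,\pm1\}$, so $\tr Q^{-1}\le q^2/m$. Add to $n_2$ an independent
vector uniform on the unit cube. The Gaussian maximum-entropy bound gives
\[
\Ent[n_2|y]\le\tfrac12\log\det\big(2\pi e(Q+\Id/12)\big)
\le\tfrac12\log\det(2\pi eQ)+q^2/(24m).
\]
Subtracting proves the lemma.
\end{proof}

\begin{proof}[Proof of Eq.~(\ref{eq:hidden})]
Fix a small $\delta>0$ and then a large integer $n_0$. Divide the nonnegative
times into the initial cell $[0,n_0)$ and the cells
$J_i=[n_0e^{i\delta},n_0e^{(i+1)\delta})$, $i\ge0$. Since $I[\bS;\bT]$
increases with $\ell$, we may round $\ell$ up to a cell boundary. Let
$\bS^\delta$ and $\bT^\delta$ be the cell counts below $\ell$. The mean count
$m_i$ of $J_i$ is comparable to $\delta\Lambda(n_0e^{i\delta})$. Constants in
$O(\cdot)$ may depend on $\delta$ and $n_0$, but $C$ depends only on $\alpha$.

\emph{Step 1: positions within cells.} The chain rule and reflection symmetry
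give
\[
I[\bS;\bT]\le I[\bS^\delta;\bT^\delta]+2I[\bS;\bT|\bT^\delta].
\]
Group the pairs $(S,T)$ by the cell of $T$, with one further group for
$T\ge\ell$. Given $\bT^\delta$ the groups are independent, and each cell's
group is an independent sample of known size. So $I[\bS;\bT|\bT^\delta]$ is at
most the expected sum, over nonempty cells, of the bounds in
Eq.~(\ref{eq:broken}).

The initial cell contributes $O(1)$, because $F(n)>0$ for large $n$ makes its
support graph connected. If $n_0$ is large, then
$F(s+t+1)/F(s+t'+1)\le e^{(2+\alpha)\delta}$ for all $s\ge0$ and $t,t'\in J_i$.
Within $J_i$, both $P(t|s)$ and $P(t)$ are then within that factor of uniform,
so the cell contributes at most $C\delta^2$. Therefore
\begin{equation}
I[\bS;\bT|\bT^\delta]
\le O(1)+C\delta^2\sum_{J_i\subset[0,\ell)}\min(1,m_i)
\le C\delta L+O(1).
\label{eq:cells}
\end{equation}
This step also holds for $\alpha=1$.

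\emph{Step 2: reduction to a Poisson table.} If $\alpha<1$, the count of the
initial cell has entropy $O(1)$ and can be dropped. If $\alpha>1$, replace it
by the count of the terminal cell $[\ell,\infty)$, which is equivalent because
$N$ is fixed. Call a remaining cell \emph{crowded} if its mean count is at
least $L^{10}$. Since $\alpha\ne1$, the means vary geometrically. Thus there
are $O(L)$ crowded cells and $O(\log L)$ cells with means in $[1,L^{10}]$, and
the cells with smaller means have total entropy $O(1)$. Dropping all uncrowded
cells changes the mutual information by $O(\log^2L)$.

If $\alpha>1$, the crowded counts depend only on the paths with
$\max(S,T)\ge n_0$. Their number is binomial with parameters $N$ and $p_0$,
where $p_0\to0$ as $n_0\to\infty$. Write $\mathrm{Po}_x$ for the Poisson
probabilities of mean $x$. Stirling's formula gives, for large $N$ and all $j$,
\[
\frac{\mathrm{Bin}_{N,p_0}(j)}{\mathrm{Po}_{Np_0}(j)}
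=\frac{\mathrm{Po}_{N(1-p_0)}(N-j)}{\mathrm{Po}_N(N)}
\le\frac{1+o(1)}{\sqrt{1-p_0}}\le\frac1{1-p_0}.
\]
So the model with a Poisson number of these paths is a mixture that gives weight
$1-p_0$ to the binomial model. Conditioning on the mixture label shows that
$I_{\rm Bin}\le(I_{\rm Po}+\log2)/(1-p_0)$. It therefore suffices to treat
Poisson intensity $\lambda\mu$.

\emph{Step 3: the table.} For each two crowded cells, count the paths with $S$
in the first and $T$ in the second. For each crowded cell, also count the paths
with $S$ in it and $T$ in no crowded cell, and likewise with $S$ and $T$
exchanged. These $O(L^2)$ entries are independent Poisson variables. The crowded
counts are their row and column sums. The matrix that forms these sums is a
submatrix of a bipartite incidence matrix, so it is totally unimodular.

Delete the entries with mean below $L^6$. This removes an independent summand
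from the vector of sums, so it cannot increase that vector's entropy. The new
row and column means are $m_i'=m_i(1-O(L^{-3}))$. Let $m'_{ij}$ be the retained
mean for cells $i,j$, and let $K'_{ij}=m'_{ij}/\sqrt{m_i'm_j'}$. This matrix is
symmetric.

Let $e_i$ be the unit vector for which $b_{e_i}$ is a positive multiple of the
indicator of cell $i$, and let $K_{ij}=\langle e_i,ke_j\rangle$.
Equations~(\ref{eq:F}) and (\ref{eq:kform}) give
$0\le K'_{ij}\le(1+\epsilon)K_{ij}$ for large $L$, uniformly in $i,j$, where
$\epsilon\to0$ as $n_0\to\infty$. For large $n_0$ it follows that
$\|K'\|\le(1+\epsilon)k(0)<1$. The retained sums thus have a nonsingular
covariance, and Lemma~\ref{lem:table} applies with error $O(L^{-2})$. The
original row sums are independent Poisson variables, as are the original column
sums. Their mutual information is therefore at most
\[
-\tfrac12\log\det(\Id-K'^2)+o(1)=\tr G(K')+o(1),\qquad
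G(x)=-\tfrac12\log(1-x^2).
\]

\emph{Step 4: the trace.} The Taylor coefficients of $G$ are nonnegative, so
$\tr G(K')\le\tr G((1+\epsilon)K)$. Since $G$ is convex, Jensen's inequality in
an eigenbasis of $K$ gives Berezin's bound \cite{Berezin}:
\[
\tr G((1+\epsilon)K)\le\sum_i\langle e_i,G((1+\epsilon)k)\,e_i\rangle .
\]
The terminal cell contributes $O(1)$. The other $e_i$ are orthonormal and
supported in one interval of length $L+O(1)$. Bessel's inequality gives
$\sum_i|\widehat e_i(\xi)|^2\le L+O(1)$ for them. The trace is thus at most
\[
\frac{L}{2\pi}\int_{\mathbb R}G((1+\epsilon)k)\,d\xi+O(1).
\]
Divide by $L$, and let $L\to\infty$, then $n_0\to\infty$, and then
$\delta\to0$.
\end{proof}

\section{Visible and Invisible Fluctuations at One Scale}
\label{app:clt}

Limits in this appendix are taken along any sequence with $\tau\to\infty$ and
$\Lambda=\Lambda(\tau)\to\infty$. They are therefore uniform over large $\tau$
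and $\Lambda$. Test functions are fixed, and constants may depend on them.

\subsection{Additive statistics}

Consider path functionals of the form
\[
z(R)=\psi_\tau(T)+\sum_{\text{gaps }(s,t),\ s\ge0}\chi_\tau(s,t),
\qquad \sum_tF(t-s)\chi_\tau(s,t)=0\ \text{ for all }s .
\]
The gap terms are martingale differences. Let $z^-$ denote $z$ evaluated on the
reflected path. Since $\mu(s\in R)=1$,
\begin{align*}
\int zz'\,d\mu&=\sum_tw(t)\psi_\tau(t)\psi'_\tau(t)
+\sum_{0\le s<t}F(t-s)\chi_\tau(s,t)\chi_\tau'(s,t),\\
\int z^-z'\,d\mu&=\sum_{s,t\ge0}F(s+t+1)\psi_\tau(s)\psi_\tau'(t).
\end{align*}
We call $Z=\Lambda^{-1/2}\sum_Rz(R)$ an \emph{additive statistic}, and write
$Z^-$ for its reflection. Covariances equal $\lambda/\Lambda=\tau^{\alpha-1}/c$
times the integrals above. For fixed $N$ one must also subtract
$\tau^{\alpha-1}(c\bar n)^{-1}\int z\,d\mu\int z'\,d\mu$. In all our uses
$\int z\,d\mu=\sum w\psi_\tau=O(\tau^{1-\alpha})$, so this term tends to zero.

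Suppose that $\psi_\tau(\tau y)\to\psi(y)$ and
$\chi_\tau(\tau x,\tau y)\to\chi(x,y)$, with enough domination for the Riemann
sums to converge. We then call $(\psi,\chi)$ the \emph{profile} of $Z$, and
\begin{equation}
\begin{aligned}
\Cov(Z,Z')&\to\int\psi\psi'\,y^{-\alpha}dy
+\iint_{0<x<y}\chi\chi'\,f(y-x)\,dx\,dy,\\
\Cov(Z^-,Z')&\to\iint f(x+y)\,\psi(x)\psi'(y)\,dx\,dy .
\end{aligned}
\label{eq:cov}
\end{equation}
The first form defines a Hilbert norm on profiles. By Eq.~(\ref{eq:kform}) the
second form is continuous in that norm.

\subsection{Statistics computable from the counts}

Let $\alpha<2$. Take $\varphi\in C_c^\infty(\mathbb R)$ supported in
$[0,\infty)$, so that $b=b_\varphi$ vanishes on $[0,1]$. Define
\[
V(s)=\sum_nF(n)\Big[b\Big(\frac s\tau\Big)-b\Big(\frac{s+n}\tau\Big)\Big],
\qquad M_\varphi=\Lambda^{-1/2}\sum_{s\ge0}V(s)X_s .
\]
The weights vanish once $s/\tau$ is beyond the support of $b$. They satisfy
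$|V|\le C\gamma_\tau$, where $\gamma_\tau=\sum_nF(n)\min(n/\tau,1)$. This has
order $\tau^{-\alpha}$, $\tau^{-1}\log\tau$ or $\tau^{-1}$ according as
$\alpha<1$, $\alpha=1$ or $\alpha>1$.

Telescoping along each path shows that $M_\varphi$ is additive, with
$\psi_\tau(t)=b(t/\tau)$ and $\chi_\tau(s,t)=b(t/\tau)-b(s/\tau)+V(s)$. The
term $V(s)$ changes the variance by $O(\tau^\alpha\gamma_\tau^2)=o(1)$. The
other Riemann sums are dominated, because $\min(1,x^2)f(x)$ is integrable. So
$M_\varphi$ has profile $(b,\nabla b)$, and
\begin{equation}
\Cov(M_\varphi,M_{\varphi'})\to\langle\varphi,(1+\omega)\varphi'\rangle,\qquad
\Cov(M_\varphi^-,M_{\varphi'})\to\langle\varphi,k\varphi'\rangle .
\label{eq:covM}
\end{equation}

\begin{lemma}
\label{lem:visible}
Let $\alpha<2$ and $0<a<\frac12$. Let $\cG$ record each path with $T<a\tau$
from time $0$ through its first event at or after $a\tau$. Let
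$M=(M_{\varphi_j})_j$ for finitely many orthonormal test functions as above.
Then the conditional law of $M-\Ex[M|\cG]$ given $\cG$ converges weakly, in
probability, to a centered Gaussian law. Its covariance is at least
$[\langle\varphi_j,(1+\omega)\varphi_{j'}\rangle]-\epsilon_a\Id$, where
$\epsilon_a$ depends only on $a$ and $\alpha$ and tends to $0$ with $a$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat one $\varphi$ of norm one. Start a path with
an event at a time $t\ge0$, and let $v(t)$ be the variance of
$\sum_{s\in R}V(s)$. By Wald's identity for the gap lengths truncated at
$\tau$, the number of events before $C\tau$ has mean $O(1/\gamma_\tau)$,
uniformly in $t$. By the Markov property its second moment is
$O(1/\gamma_\tau^2)$. Hence $\sup_tv(t)\le C$.

The centered sum is a martingale with bounded increments. Its predictable
quadratic variation $Q$ is a nonnegative additive functional with mean $v(t)$,
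so $\Ex Q^2\le2v(t)\sup v$. The Burkholder--Rosenthal inequality then bounds
the fourth central moment by $Cv(t)$.

Given $\cG$, the recorded paths continue independently. The other paths form an
independent Poisson process if $\alpha\le1$, and an independent sample of known
size if $\alpha>1$. So $\Var(M_\varphi|\cG)$ is a constant plus $\Lambda^{-1}$
times a population sum of bounded nonnegative terms. It has mean $O(1)$, and
hence variance $O(1/\Lambda)$. The conditional fourth moments of the normalized
contributions have total mean $O(1/\Lambda)$. Lyapunov's theorem therefore
applies conditionally, provided that the mean of $\Var(M_\varphi|\cG)$
converges.

That mean is $\Var M_\varphi-\Var\Ex[M_\varphi|\cG]$. Up to a constant,
$\Ex[M_\varphi|\cG]$ is the additive statistic made of the gap terms with
$s<a\tau$ and, if $\alpha>1$, the entrance term
$\one\{T\ge a\tau\}\,\Ex[b(T/\tau)|T\ge a\tau]$. Its variance tends to
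\[
\int_0^a\!\!\int_1^\infty f(y-x)\,b(y)^2\,dy\,dx
+\one\{\alpha>1\}\,
\frac{\big(\int_1^\infty b(y)y^{-\alpha}dy\big)^2}{\int_a^\infty y^{-\alpha}dy}.
\]
Since $\int b^2y^{-\alpha}dy=1$, this is at most
$\epsilon_a=\alpha2^{1+\alpha}a+\one\{\alpha>1\}\,a^{\alpha-1}$.
\end{proof}

\subsection{Statistics hidden from the counts}

Now let $\alpha>0$ be arbitrary, and fix $0<a<a'$. Call $\sigma(x,y)$
\emph{admissible} if it is continuous, has compact support in $\{a<x<y<a'\}$,
and satisfies $\int\sigma(x,y)\,dy=0$ for every $x$.

\begin{lemma}
\label{lem:invisible}
For admissible $\sigma$ there are additive statistics $Z_\sigma$, linear in
$\sigma$, with profile
\begin{equation}
\Big(-y^\alpha\!\int\sigma(x,y)\,dx,\ \ \frac{\sigma(x,y)}{f(y-x)}\Big).
\label{eq:profile}
\end{equation}
They depend only on the entrance times and gaps inside $(a\tau,2a'\tau)$. Let
$\cG$ be generated by $X_{0:\infty}$ and by the unlabeled entrance times and
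gaps in $[0,\infty)$ that lie outside this interval. Then the conditional law
of any finite family of the $Z_\sigma$ given $\cG$ converges weakly, in
probability, to the centered Gaussian law with the covariance in
Eq.~(\ref{eq:cov}).
\end{lemma}

\begin{proof}
\emph{An exact identity.} Fix a continuous probability density $q$ with compact
support in $(a',2a')$. Put $F_\tau=\tau^{1+\alpha}F/c$ and
$w_\tau=\tau^\alpha w/c$, and define
\[
A(s,t,r)=\sigma\Big(\frac s\tau,\frac t\tau\Big)q\Big(\frac r\tau\Big)
-\sigma\Big(\frac s\tau,\frac r\tau\Big)q\Big(\frac t\tau\Big),\qquad
W(s,t,r)=\frac{A(s,t,r)}{F_\tau(t-s)\,w_\tau(r)},
\]
with $W=0$ where $A=0$. The function $A$ is antisymmetric in $t$ and $r$. Where
it is nonzero, $s,t,r$ lie in $(a\tau,2a'\tau)$, and $t-s$ and $r-s$ exceed
$\eta_0\tau$ for a fixed $\eta_0>0$. So $W$ is bounded for large $\tau$.

Restrict all paths to $[0,\infty)$. A \emph{move} consists of a path $R$, a gap
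$(s,t)$ of $R$, and another path $R'$ whose entrance time $r$ satisfies
$A(s,t,r)\neq0$. The move replaces $R$ and $R'$ by $(R\cap[0,s])\cup R'$ and
$R\cap[t,\infty)$. It preserves all the variables that generate $\cG$.

Under $\mu\otimes\mu$, the weight of such a marked pair is a product. Its
factors are the weight of the segment of $R$ up to $s$, the number
$F(t-s)w(r)$, and the laws of the continuations from $t$ and from $r$.
Multiplying by $W$ replaces $F(t-s)w(r)$ by a constant times $A(s,t,r)$. The
move exchanges $t$ and $r$ together with their continuations, so it reverses
the sign of this measure.

The remaining paths are independent of the pair. In the Poisson case this is
the Mecke formula \cite{LP}. Let $\Psi$ be a function of the population, and
let $\Psi'$ be its value after a move. Whenever the sums are integrable,
$\Ex\sum_{\rm moves}W\Psi=-\Ex\sum_{\rm moves}W\Psi'$. With
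$U=\Lambda^{-3/2}\sum_{\rm moves}W$ this reads
\begin{equation}
\Ex[U\Psi]=-\tfrac12\Lambda^{-3/2}\,\Ex\sum_{\rm moves}W\,(\Psi'-\Psi).
\label{eq:stein}
\end{equation}

\emph{Linearization.} Call a path \emph{active} if its entrance time, or one of
its gaps longer than $\eta_0\tau$, lies inside $(a\tau,2a'\tau)$. The expected
number of active paths is $O(\Lambda)$, and each has boundedly many such gaps.
So $\Lambda^{3/2}U$ is a sum, over ordered pairs of distinct paths, of a
bounded kernel that vanishes unless both are active. Its mean is zero by
antisymmetry.

Integrating out one path at a time gives the linear term in the Hoeffding
decomposition of $U$. It is the additive statistic $Z=Z_\sigma$ with
\[
\psi_\tau(r)=\frac{\tau^{-2}\sum_{s,t}A(s,t,r)}{w_\tau(r)},\qquad
\chi_\tau(s,t)=\frac{\tau^{-1}\sum_rA(s,t,r)}{F_\tau(t-s)},
\]
up to a factor $1-1/N$ when $N$ is fixed. Antisymmetry gives
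$\sum_tF(t-s)\chi_\tau(s,t)=0$ and $\Ex Z=0$ exactly. Riemann sums give uniform
convergence to the profile in Eq.~(\ref{eq:profile}). The degenerate quadratic
term has variance $O(\Lambda^{-3}\Lambda^2)$. Hence $\Ex(U-Z)^2\to0$.

\emph{The conditional limit.} A move changes $Z$ by
\[
Z'-Z=\Lambda^{-1/2}\big[\chi_\tau(s,r)+\psi_\tau(t)
-\chi_\tau(s,t)-\psi_\tau(r)\big]=O(\Lambda^{-1/2}).
\]
Put $\Theta=-\frac12\Lambda^{-3/2}\sum_{\rm moves}W(Z'-Z)$. This is
$\Lambda^{-2}$ times a sum of a bounded kernel over pairs of active paths, so
$\Var\Theta=O(1/\Lambda)$. Equation~(\ref{eq:stein}) with $\Psi=Z$ gives
$\Ex\Theta=\Ex[UZ]\to v$, where $v=\lim\Var Z$.

Now take $\Psi=Ye^{i\theta Z}$, where $Y$ is a function of the variables that
generate $\cG$ and $|Y|\le1$. Moves leave $Y$ unchanged. Expand the exponential
and use $\Ex\sum_{\rm moves}|W|=O(\Lambda^2)$. This gives
\[
\Ex[UYe^{i\theta Z}]=i\theta\,\Ex[\Theta Ye^{i\theta Z}]
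+O(\theta^2\Lambda^{-1/2}).
\]
Thus $\Phi(\theta)=\Ex[Ye^{i\theta Z}]$ satisfies
$d\Phi/d\theta=-v\theta\Phi+o(1)$, uniformly in $Y$ and in bounded $\theta$. It
follows that $\Phi(\theta)=e^{-v\theta^2/2}\,\Ex Y+o(1)$. Taking the supremum
over $Y$ shows that $\Ex[e^{i\theta Z}|\cG]\to e^{-v\theta^2/2}$ in $L^1$.
Linearity in $\sigma$ gives the statement for finite families.
\end{proof}

The next lemma supplies the profiles we need.

\begin{lemma}
\label{lem:approx}
Let $\varphi\in C_c^\infty(\mathbb R)$, and suppose that the support of
$\one_\eta\nabla b_\varphi$ is a compact subset of $\{a<x<y<a'\}$. Then
$(b_{\omega_\eta\varphi},\,-\one_\eta\nabla b_\varphi)$ is a norm limit of
profiles of the form (\ref{eq:profile}) with $\sigma$ admissible.
\end{lemma}

\begin{proof}
For $\chi$ compactly supported in that triangle, define
\[
P(x)=\int f(y-x)\chi(x,y)\,dy,\qquad
\psi(y)=y^\alpha\Big(P(y)-\int f(y-x)\chi(x,y)\,dx\Big).
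\]
We claim that $(\psi,\chi)$ is such a limit. The map $\chi\mapsto\psi$ is
bounded in $L^2$ for supports in a fixed compact set, so we may assume that
$\chi$ is continuous. Take a continuous probability density $q_0$ supported in
$[1,2]$, and put
\[
\sigma(x,y)=f(y-x)\chi(x,y)-P(x)\,\epsilon^{-1}q_0\big((y-x)/\epsilon\big).
\]
This is admissible for small $\epsilon$. The gap part of its profile differs
from $\chi$ by $O(\epsilon^\alpha)$ in squared norm. The entrance part
converges uniformly to $\psi$. This proves the claim.

Now take $\chi=-\one_\eta\nabla b_\varphi$. For every test function $\varphi'$,
Eq.~(\ref{eq:omega}) gives
\[
\int\psi\,b_{\varphi'}\,y^{-\alpha}dy
=-\iint f(y-x)\,\chi\,\nabla b_{\varphi'}\,dx\,dy
=\langle\omega_\eta\varphi,\varphi'\rangle .
\]
So $\psi=b_{\omega_\eta\varphi}$.
\end{proof}

\section{Summing over Scales}
\label{app:scales}

We convert the limit theorems into entropy bounds by adding noise. Fix $\nu>0$.
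A tilde denotes the addition of independent Gaussian noise of variance $\nu^2$
to each coordinate. Suppose that the conditional law of a vector $\zeta$ given
$\cG$, after a $\cG$-measurable shift, converges weakly in probability to
$N(0,\Sigma)$. Then
\begin{equation}
\liminf\ent[\widetilde\zeta\,|\cG]\ge
\tfrac12\log\det\big(2\pi e(\Sigma+\nu^2\Id)\big).
\label{eq:lsc}
\end{equation}
Indeed, $\ent[\widetilde\zeta\,]$ equals the entropy of the noise plus
$I[\zeta;\widetilde\zeta\,]$. The latter is nonnegative and weakly lower
semicontinuous in the law of $\zeta$. Apply this to the conditional laws and
use Fatou's lemma.

Our test functions are the local cosines of Coifman and Meyer \cite{CM}. Fix
$0<\varepsilon<\frac12$. Choose a smooth $\beta$, supported in
$[-\varepsilon,1+\varepsilon]$ and equal to $1$ on
$[\varepsilon,1-\varepsilon]$, such that
$\beta(v)^2+\beta(-v)^2=\beta(1+v)^2+\beta(1-v)^2=1$ for $|v|\le\varepsilon$.
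Fix a frequency cutoff $\Xi$ and a large length $\Delta$. For the integers
$j\ge0$ with $\xi_j=\pi(j+\frac12)/\Delta\le\Xi$, put
\[
\varphi_j(v+\varepsilon\Delta)=\sqrt{2/\Delta}\;\beta(v/\Delta)\cos(\xi_jv).
\]
These functions are supported in $[0,(1+2\varepsilon)\Delta]$. Folding about
$v=0$ and $v=\Delta$ shows that they are orthonormal.

The transform $\widehat\varphi_j$ is concentrated within $O(1/\Delta)$ of
$\pm\xi_j$, with rapidly decaying tails. So for every even continuous $m$ of
polynomial growth,
\begin{equation}
\max_j|\langle\varphi_j,m\varphi_j\rangle-m(\xi_j)|\to0
\quad\text{as }\Delta\to\infty .
\label{eq:local}
\end{equation}
If also $\inf m>0$, Jensen's inequality in an eigenbasis gives
\begin{equation}
\log\det[\langle\varphi_j,m\varphi_{j'}\rangle]
\ge\sum_j\langle\varphi_j,(\log m)\varphi_j\rangle .
\label{eq:jensen}
\end{equation}

Set $a=e^{-\varepsilon\Delta}$ and $2a'=e^{(1+3\varepsilon)\Delta}$. Pack
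consecutive disjoint \emph{blocks} $(a\tau_i,2a'\tau_i)$ into
$[e^{\sqrt L},e^{L-\sqrt L}]$. Their number is asymptotic to
$L/((1+4\varepsilon)\Delta)$. If $\alpha\ne1$, then $\tau_i\to\infty$ and
$\Lambda(\tau_i)\to\infty$ uniformly in $i$. So App.~\ref{app:clt} applies
uniformly to all blocks. Below we always let $L\to\infty$ first. A superscript
$+$ marks a statistic of the future, and a superscript $-$ marks its
reflection.

\begin{proof}[Proof of Eq.~(\ref{eq:lower})]
There is nothing to prove if $\alpha\ge2$. Otherwise let $M_i^+$ be the vector
$(M_{\varphi_j})_j$ at scale $\tau_i$, and let $M^+$ collect all blocks. Let
$\cG_i$ be the $\sigma$-field of Lemma~\ref{lem:visible} at scale $\tau_i$. It
determines the counts in $[0,a\tau_i)$, and hence the statistics of all earlier
blocks. Data processing, the chain rule and subadditivity give
\begin{equation}
I_\ell\ge I[\widetilde M^-;\widetilde M^+]
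\ge\sum_i\Big(2\,\ent[\widetilde M_i^+|\cG_i]
-\sum_j\ent[\widetilde M_{ij}^-,\widetilde M_{ij}^+]\Big).
\label{eq:sumlower}
\end{equation}
Take $\Delta$ so large that $\epsilon_a\le\nu^2$. Bound the first entropy from
below using Lemma~\ref{lem:visible} and Eqs.~(\ref{eq:lsc}) and
(\ref{eq:jensen}). Bound the others from above by the Gaussian entropies with
the covariances in Eq.~(\ref{eq:covM}). Let $\Delta\to\infty$, using
Eq.~(\ref{eq:local}) and the spacing $\pi/\Delta$ of the $\xi_j$. We obtain
\[
\liminf\frac{I_\ell}L\ge\frac1{2\pi(1+4\varepsilon)}\int_0^\Xi
\log\frac{(1+\omega)^2}{(1+\omega+\nu^2)^2-k^2}\,d\xi .
\]
Let $\nu\to0$, $\varepsilon\to0$ and $\Xi\to\infty$. By monotone convergence
and Lemma~\ref{lem:mellin}, the right side tends to $\kappa$.
\end{proof}

\begin{proof}[Proof of Eq.~(\ref{eq:loss})]
Fix $\eta$, and take $\Delta$ so large that Lemma~\ref{lem:approx} applies to
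every $\varphi_j$. Choose admissible $\sigma_j$ whose profiles approximate
$(b_{\omega_\eta\varphi_j},-\one_\eta\nabla b_{\varphi_j})$. Let $Z^+_{ij}$ be
$Z_{\sigma_j}$ at scale $\tau_i$. The bounds below depend continuously on
finitely many limiting covariances. After $L\to\infty$ we may therefore send
the approximation error to zero and compute with the exact profiles.

Write $O^-=X_{-\ell:0}$ and $O^+=X_{0:\ell}$. Both $O^\pm$ and $Z^\pm$ are
functions of the traces in Eq.~(\ref{eq:markov}). Hence
$I[\bS;\bT]\ge I[O^-,\widetilde Z^-;O^+,\widetilde Z^+]$. Expanding the right
side gives
\begin{equation}
I[\bS;\bT]-I_\ell\ge
2\,\ent[\widetilde Z^+|O^+]-\ent[\widetilde Z^-,\widetilde Z^+|O^-,O^+].
\label{eq:split}
\end{equation}

For the first term, let $\cG_i$ now be the $\sigma$-field of
Lemma~\ref{lem:invisible} at scale $\tau_i$. It determines $O^+$ and the
statistics of every other block. So
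$\ent[\widetilde Z^+|O^+]\ge\sum_i\ent[\widetilde Z_i^+|\cG_i]$. By
Eqs.~(\ref{eq:omega}) and (\ref{eq:cov}), the limiting covariance of $Z_i^+$ is
$[\langle\varphi_j,v_\eta\varphi_{j'}\rangle]$, where
$v_\eta=\omega_\eta^2+\omega_\eta$. By Lemma~\ref{lem:invisible} and
Eqs.~(\ref{eq:lsc}) and (\ref{eq:jensen}), each block asymptotically
contributes at least
\[
\sum_j\big\langle\varphi_j,\log\big(2\pi e(v_\eta+\nu^2)\big)\varphi_j\big\rangle
\]
to $2\,\ent[\widetilde Z^+|O^+]$.

For the second term, make the orthogonal change of variables to
$(Z_{ij}^+\pm Z_{ij}^-)/\sqrt2$ and use subadditivity. If $\alpha<2$, regress
each such variable on $(M_{ij}^+\pm M_{ij}^-)/\sqrt2$, which is a function of
the counts. The limiting covariance of $Z^+_{ij}$ and $M^+_{ij}$ is zero,
because its entrance and gap parts cancel. By Eqs.~(\ref{eq:cov}) and
(\ref{eq:local}), as $\Delta\to\infty$ the covariance matrix of the variable
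and its regressor approaches the value at $\xi_j$ of
\[
\begin{pmatrix}
v_\eta\pm k\omega_\eta^2 & \pm k\omega_\eta\\
\pm k\omega_\eta & 1+\omega\pm k
\end{pmatrix}.
\]
The residual variance is
\[
v_\eta^\pm=v_\eta\,\frac{1\pm k\vartheta_\eta}{1\pm k\varrho},\qquad
\vartheta_\eta=\varrho+\frac{\omega_\eta}{1+\omega_\eta}\le1 .
\]
If $\alpha\ge2$ we omit the regression. The same formula then holds, since
$\varrho=0$. By the Gaussian maximum-entropy bound, each noisy variable has
conditional entropy at most $\frac12\log(2\pi e(v_\eta^\pm+\nu^2))$ in the
limit.

Insert both estimates into Eq.~(\ref{eq:split}). Let $\Delta\to\infty$ and then
$\nu\to0$. The last limit is justified because $v_\eta$ and $v_\eta^\pm$ are
bounded away from zero on $[0,\Xi]$. The result is
\[
\liminf\frac{I[\bS;\bT]-I_\ell}L\ge\frac1{2\pi(1+4\varepsilon)}
\int_0^\Xi\log\frac{1-k^2\varrho^2}{1-k^2\vartheta_\eta^2}\,d\xi .
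\]
As $\eta\to0$, $\vartheta_\eta$ increases to $1$. Let also $\varepsilon\to0$
and $\Xi\to\infty$. By Eq.~(\ref{eq:k}) and Lemma~\ref{lem:mellin}, the right
side tends to $\kappa_*-\kappa$. This completes the proof of
Proposition~\ref{prop:main}.
\end{proof}

\section{Arbitrary Readouts}
\label{app:readout}

Let $\alpha<1$ and fix $\lambda$. We show that Eq.~(\ref{eq:lower}) holds for
the process $g(X_t)$. By data processing we may assume that $g$ is nonconstant
with values in $\{0,1\}$.

We use the covariance expansion for square-integrable functionals of a Poisson
process \cite[Ch.~18]{LP}:
\begin{equation}
\Cov(G,G')=\sum_{j\ge1}\frac{\lambda^j}{j!}
\int\Ex[D_{R_1}\cdots D_{R_j}G]\;\Ex[D_{R_1}\cdots D_{R_j}G']\,d\mu^{\otimes j}.
\label{eq:fock}
\end{equation}
Here $D_R$ is the change caused by adding the path $R$. The function
$P(\lambda)=\Ex g(X_0)$ is entire and nonconstant. Its $j$th derivative is the
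mean of the $j$th forward difference of $g$, so $|P^{(j)}(\lambda)|\le2^j$.
Equation~(\ref{eq:fock}) gives
\begin{equation}
\Ex[g(X_0)g(X_n)]=\sum_{j\ge0}\frac{u(n)^j}{j!}\,\lambda^jP^{(j)}(\lambda)^2 .
\label{eq:bivariate}
\end{equation}

We claim that for some $n\ge1$ the $\lambda$-derivative $\theta$ of this
expression is nonzero. The derivative is an entire function of $u(n)$, and
$u(n)$ tends to zero through eventually positive values. If the claim failed,
all the coefficients of that function would vanish:
\[
P^{(j)}(\lambda)\big(jP^{(j)}(\lambda)+2\lambda P^{(j+1)}(\lambda)\big)=0
\quad\text{for all }j .
\]
Some $P^{(j)}(\lambda)$ with $j\ge1$ is nonzero. From that index on we would
have $|P^{(j+1)}(\lambda)|=j|P^{(j)}(\lambda)|/(2\lambda)$. This contradicts
the bound $2^j$ and proves the claim.

Fix such an $n$, and put $G_t=g(X_t)g(X_{t+n})-\theta X_t$. The function
$\Ex[D_RG_0]$ is a linear combination of $\one\{0\in R\}$, $\one\{n\in R\}$ and
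$\one\{0,n\in R\}$. Its $\mu$-integral is the derivative of $\Ex G_0$ in
$\lambda$ with $\theta$ held fixed, which is zero.

By Eq.~(\ref{eq:u}) and $u(m\pm n)\sim u(m)$, the first term of
Eq.~(\ref{eq:fock}) for $\Cov(G_0,G_m)$ is $\lambda u(m)$ times the square of
this integral, plus $o(u(m))$. For $j\ge2$ the integrand is at most $4^j$ in
absolute value, and it vanishes unless each path meets both $\{0,n\}$ and
$\{m,m+n\}$. These terms sum to $O(u(m)^2)$. Hence
$\Cov(G_0,G_m)=o(m^{\alpha-1})$.

Since $V=O(\tau^{-\alpha})$ is supported on $O(\tau)$ times,
\[
\Var\Big(\Lambda^{-1/2}\sum_{s\ge0}V(s)G_s\Big)
\le C\,\tau^{\alpha-1}\cdot\tau^{-2\alpha}\cdot\tau\cdot o(\tau^\alpha)=o(1).
\]
So $\theta^{-1}\Lambda^{-1/2}\sum_{s\ge0}V(s)g(X_s)g(X_{s+n})$ differs from
$M_\varphi$ by a constant and an error that vanishes in $L^2$. It therefore
satisfies Eq.~(\ref{eq:covM}) and Lemma~\ref{lem:visible}. For large $\tau$ it
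uses only readouts before the end of its block. The proof of
Eq.~(\ref{eq:lower}) now applies with this statistic in place of $M_\varphi$.

\section{Semi-infinite Pasts and the Exceptional Exponent}
\label{app:finish}

\begin{proof}[Proof of Theorems~\ref{thm:one} and \ref{thm:two}]
The lower bounds follow from $\EE(\ell)\ge I_\ell$, Eq.~(\ref{eq:lower}) and
App.~\ref{app:readout}. For the upper bounds it suffices, by data processing,
to treat $X$.

Equation~(\ref{eq:chain}) gives $\sum_{n\le m}n\iota_n\le I_m$ for all $m$.
Splitting the range $n>m$ into dyadic intervals yields
\begin{equation}
\EE(\ell)\le I_m+\frac\ell m\sum_{j\ge0}2^{-j}I_{2^{j+1}m}.
\label{eq:window}
\end{equation}
Write $L(m)$ for the value of $L$ at window length $m$.
Equations~(\ref{eq:hidden}) and (\ref{eq:loss}) give
$I_m\le(\kappa+o(1))L(m)$. They hold along every sequence with $m\to\infty$
(and $N\to\infty$ if $\alpha>1$), so this bound is uniform. Take
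$m=\lceil\ell\log\ell\rceil$. Then $L(m)\sim L(\ell)$ and
$L(2^{j+1}m)\le L(m)+j+1$, so the last term in Eq.~(\ref{eq:window}) is $O(1)$.
Hence $\EE(\ell)\le(\kappa+o(1))L(\ell)$. Uniformity in $\ell$ gives the case
$\ell=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix $\delta$ and $n_0$ as in App.~\ref{app:hidden}. When $\alpha=1$, every cell
$J_i$ has mean count at most $C\lambda$. A nonnegative integer variable of mean
$x$ has entropy at most $(1+x)\log(1+x)-x\log x$. Combine this with
Eq.~(\ref{eq:cells}) and
\[
I_\ell\le I[\bS;\bT]\le\Ent[\bT^\delta]+I[\bS;\bT|\bT^\delta].
\]
We get $I_\ell\le C_\lambda\log\ell+O(1)$, where $C_\lambda<\infty$ and
$C_\lambda=O(\lambda\log(1/\lambda))$ as $\lambda\to0$.
Equation~(\ref{eq:window}) then gives $\overline\kappa(\lambda)\le C_\lambda$.

For the lower bound, note that $\Lambda=c\lambda$ at every scale.
Lemmas~\ref{lem:mellin} and \ref{lem:visible} and Eq.~(\ref{eq:covM}) include
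$\alpha=1$. Fix the parameters $\nu,\varepsilon,\Xi,\Delta$. The bound for each
summand of Eq.~(\ref{eq:sumlower}) then holds to any prescribed accuracy once
$\tau_i$ and $\lambda$ are large. So the proof of Eq.~(\ref{eq:lower}), with
$\lambda\to\infty$ taken just after $L\to\infty$, gives
$\liminf_{\lambda\to\infty}\underline\kappa(\lambda)\ge\frac18$.

Finally, a population of density $j\lambda$ is the union of $j$ independent
populations of density $\lambda$. Data processing gives
$\underline\kappa(j\lambda)\le j\,\underline\kappa(\lambda)$. Taking $j$ large
shows that $\underline\kappa(\lambda)>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Samo} G. Samorodnitsky. Long range dependence.
\emph{Found. Trends Stoch. Syst.} 1:163, 2007.

\bibitem{CF} J. P. Crutchfield and D. P. Feldman. Regularities unseen,
randomness observed: Levels of entropy convergence. \emph{Chaos} 13:25, 2003.

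\bibitem{BNT} W. Bialek, I. Nemenman, and N. Tishby. Predictability,
complexity, and learning. \emph{Neural Comput.} 13:2409, 2001.

\bibitem{Hosking} J. R. M. Hosking. Fractional differencing.
\emph{Biometrika} 68:165, 1981.

\bibitem{Inoue} A. Inoue. AR and MA representation of partial autocorrelation
functions, with applications. \emph{Probab. Theory Relat. Fields} 140:523, 2008.

\bibitem{Li} L. M. Li. Some notes on mutual information between past and
future. \emph{J. Time Ser. Anal.} 27:309, 2006.

\bibitem{FR} A. Feutrill and M. Roughan. Differential entropy rate
characterisations of long range dependent processes. arXiv:2102.05306.

\bibitem{TC} N. F. Travers and J. P. Crutchfield. Infinite excess entropy
processes with countable-state generators. \emph{Entropy} 16:1396, 2014.

\bibitem{Debowski} {\L}. D\c{e}bowski. Mixing, ergodic, and nonergodic
processes with rapidly growing information between blocks.
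\emph{IEEE Trans. Inf. Theory} 58:3392, 2012.

\bibitem{TN} M. Tchernookov and I. Nemenman. Predictive information in a
nonequilibrium critical model. \emph{J. Stat. Phys.} 153:442, 2013.

\bibitem{MC} S. E. Marzen and J. P. Crutchfield. Statistical signatures of
structural organization: The case of long memory in renewal processes.
\emph{Phys. Lett. A} 380:1517, 2016. arXiv:1512.01859.

\bibitem{LT} S. B. Lowen and M. C. Teich. Fractal renewal processes generate
$1/f$ noise. \emph{Phys. Rev. E} 47:992, 1993.

\bibitem{TWS} M. S. Taqqu, W. Willinger, and R. Sherman. Proof of a fundamental
result in self-similar traffic modeling.
\emph{Comput. Commun. Rev.} 27(2):5, 1997.

\bibitem{GK} R. Gaigalas and I. Kaj. Convergence of scaled renewal processes
and a packet arrival model. \emph{Bernoulli} 9:671, 2003.

\bibitem{CG} J. T. Cox and D. Griffeath. Large deviations for Poisson systems
of independent random walks. \emph{Z. Wahrsch. Verw. Gebiete} 66:543, 1984.

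\bibitem{BH} Z. Bai and T. Hsing. The broken sample problem.
\emph{Probab. Theory Relat. Fields} 131:528, 2005.

\bibitem{JWX} S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited:
Proof of a conjecture by Bai-Hsing and high-dimensional extensions.
arXiv:2503.14619.

\bibitem{Stein} C. Stein. \emph{Approximate Computation of Expectations}.
Institute of Mathematical Statistics, 1986.

\bibitem{RS} J. Rosi\'nski and G. Samorodnitsky. Classes of mixing stable
processes. \emph{Bernoulli} 2:365, 1996.

\bibitem{Doney} R. A. Doney. One-sided local large deviation and renewal
theorems in the case of infinite mean.
\emph{Probab. Theory Relat. Fields} 107:451, 1997.

\bibitem{Erickson} K. B. Erickson. Strong renewal theorems with infinite mean.
\emph{Trans. Amer. Math. Soc.} 151:263, 1970.

\bibitem{Daley} D. J. Daley. The Hurst index of long-range dependent renewal
processes. \emph{Ann. Probab.} 27:2035, 1999.

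\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information
Theory}, second edition. Wiley, 2006.

\bibitem{Berezin} F. A. Berezin. Convex operator functions.
\emph{Math. USSR Sb.} 17:269, 1972.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{CM} R. R. Coifman and Y. Meyer. Remarques sur l'analyse de Fourier
\`a fen\^etre. \emph{C. R. Acad. Sci. Paris S\'er. I} 312:259, 1991.

\end{thebibliography}

\end{document}
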